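# Certifying causal effects by residual independence in absolutely stable linear non-Gaussian models with feedback and hidden variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entner, Hoyer and Spirtes (2012) showed that independence of two residuals certifies an estimated causal effect when the model is acyclic and a time order is known. We give a certificate that needs neither assumption. The model is linear, every observed variable has its own non-Gaussian disturbance, and there may be any finite number of hidden variables. The coefficient matrix $B$ must be absolutely stable, meaning that $|B|$ has spectral radius below one. This is automatic without feedback.

We prove that if an absolutely stable system of regressions has independent residuals along each of its edges, then each equation gives the true effect of intervening jointly on its regressors. If the model is also bow-free, $B$ is the unique such system with the largest sum of absolute walk weights. It is therefore identifiable without faithfulness or genericity.

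Suppose further that the $d$ observed variables are sub-Gaussian and have at most $s$ observed parents each, and that bounds on tails, non-Gaussianity and walk sums are known. We then estimate a bow-free $B$ from $n$ samples with row-wise $\ell_1$ error $O(s(\log d/n)^{1/4})$, in time $(dn)^{O(s)}$, uniformly in the number of hidden variables. The rate is minimax optimal for bounded $s$ and in a range of growing $s$.

## 1 Definitions and background

This section fixes the model and the notions of bow, stability and causal effect, and relates the results to earlier work.

The observed vector $v=(v_1,\dots,v_d)^T$, $d\ge2$, satisfies
$$v=Bv+e+\Lambda u. \tag{1}$$
The matrix $B$ has zero diagonal. The disturbances $e_1,\dots,e_d$ and the finitely many hidden variables $u_i$ are mutually independent. Each $e_j$ is non-Gaussian, where constants count as Gaussian. The number and distributions of the hidden variables are unknown. In acyclic models, taking them to be independent roots loses no generality (Hoyer et al., 2008).

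There is an *edge* $j\to k$ if $B_{kj}\ne0$. Directed cycles are allowed, including those of length two, and no time order is given. A hidden variable $u_i$ forms a *bow* if $\Lambda_{ji}\Lambda_{ki}\neq0$ for some edge $j\to k$. A model with no bows is *bow-free*. In such a model a variable may still be confounded with its more distant descendants.

Let $|B|$ be the matrix of absolute values and $\rho$ the spectral radius. We call $B$ *absolutely stable* if $\rho(|B|)<1$. This property does not depend on the units of measurement and holds for every acyclic model. It says that the system reaches its equilibrium under every asynchronous updating schedule with bounded delays (Chazan and Miranker, 1969). The *gain* vector is
$$\mu=\mu(B)=\sum_{t\ge0}|B|^t\mathbf 1,\qquad\text{so that}\qquad \mu\ge\mathbf 1,\quad |B|\mu=\mu-\mathbf 1. \tag{2}$$
Thus $\mu_k$ adds up the absolute weights of all directed walks ending in $k$. Inequalities between vectors or matrices are entrywise.

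An intervention on a set $S$ replaces the equations of the variables in $S$ by constants. Let $D_S$ be the diagonal matrix with zeros on $S$ and ones elsewhere. Let $H^S=H^S(B)$ consist of the columns of $(I-D_SB)^{-1}$ indexed by $S$. Then $H^S_{kj}$ is the *causal effect* of $v_j$ on $v_k$ under the joint intervention on $S$. The rows of $H^S$ in $S$ form an identity matrix, and
$$H^S_{k\cdot}=\sum_m B_{km}H^S_{m\cdot}\qquad(k\notin S). \tag{3}$$

A *residual for $k$* is a linear form $r(v)=v_k-\sum_{j\in S}c_jv_j$ with $k\notin S$ and all $c_j\neq0$. The coefficients need not come from least squares. We write $\|r\|_1$ for the sum of the absolute coefficients of a linear form, and $\|\cdot\|$ for the largest absolute row sum of a matrix.

The idea of testing one residual against another is taken from Entner et al. (2012). The closest later work is Wang and Drton (2023), who use such tests to recover *acyclic* bow-free graphs for *generic* coefficients and error moments. They allow nonlinear confounding and do not require a separate disturbance for each variable.

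With feedback but no hidden variables, Lacerda et al. (2008) find an equivalence class, which contains at most one stable model when the cycles are disjoint. Rothenhäusler et al. (2015) use a bound on cycle products together with data from several environments. With both feedback and hidden variables, Dai et al. (2026) characterize distributional equivalence of graphs, and the preprint arXiv:2612.18781 gives graphical conditions for generic identifiability. Theorem 1 below applies to an unknown cyclic graph and has no exceptional parameter values within its class.

Faithfulness alone does not give uniform consistency (Robins et al., 2003), and with unrestricted hidden variables non-Gaussianity does not make orientations statistically decidable (Genin, 2021). Theorem 2 gives uniform finite-sample guarantees with no lower bound on any edge or partial correlation. Theorem 3 shows that its rate cannot be improved in general.

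## 2 Statement and detailed proof of Theorem 1

Let $B'$ be a real $d\times d$ matrix with zero diagonal. Put $S_k=\{j:B'_{kj}\ne0\}$ and $r_k(v)=v_k-\sum_jB'_{kj}v_j$. We say that $B'$ *passes the test* if it is absolutely stable and $r_j(v)$ is independent of $r_k(v)$ whenever $j\in S_k$. Whether $B'$ passes depends on the model only through the distribution of $v$.

**Theorem 1.** *Consider the model of Equation (1), with non-Gaussian $e_1,\dots,e_d$ and absolutely stable $B$.*

*(a) If $B'$ passes the test, then $B'_{kj}=H^{S_k}_{kj}(B)$ for all $k$ and all $j\in S_k$. This holds whether or not the model has bows.*

*(b) If the model is bow-free, then $B$ passes the test and is the unique maximizer of $\sum_k\mu_k(B')$ among all $B'$ that pass. Hence two bow-free models of this kind with the same distribution of $v$ have the same $B$, and the same effects under every intervention.*

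Other matrices can pass. For a directed cycle of length five with all coefficients $\beta\in(0,1)$ and no hidden variables, $B'=B^2$ has residuals $e_k+\beta e_{k-1}$ and passes. It correctly reports the effect $\beta^2$ of $v_{k-2}$ on $v_k$. It has as many edges as $B$, but smaller gains.

The proofs use the reduced form. Put $A=(I-B)^{-1}$ and $e_{d+i}=u_i$. Let $a_1,a_2,\dots$ be the columns of $[A,\ A\Lambda]$, and let $a_{ji}$ be entry $j$ of $a_i$. Then
$$v=\sum_i a_ie_i,\qquad r(v)=\sum_i r(a_i)e_i$$
for every linear form $r$.

**Darmois–Skitovitch Theorem** (Darmois, 1953; Skitovitch, 1953). *If two linear combinations of finitely many independent random variables are independent, every variable with a non-zero coefficient in both is Gaussian.*

Consequently,
$$r(v),\ r'(v)\text{ independent}\quad\Longrightarrow\quad r(a_j)\,r'(a_j)=0\quad(j\le d). \tag{4}$$

In Entner et al. (2012), the time order guarantees that the residual of the treatment contains the treatment's own disturbance. Without a time order, the regressors might cancel that disturbance. The next two lemmas exclude this by a maximum principle.

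In both lemmas $B$ is absolutely stable and $L\ge\max_k\mu_k$. We write $\omega_k(S)=\sum_{m\notin S}|B_{km}|$, and pad rows of $H^S$ with zeros outside $S$ when comparing them with rows of $B$.

**Lemma 1.** *For every set $S$ the following hold.*

1. *$\sum_{j\in S}|H^S_{kj}|\mu_j\le\mu_k$ for all $k$. For $k\notin S$ the bound improves to $\mu_k-1-\omega_k(S)$.*
2. *$H^S_{\cdot j}=\sum_{i\in S}a_iQ_{ij}$, for a matrix $Q$ with $\sum_{j\in S}|Q_{ij}|\mu_j\le2\mu_i$. In particular $\|Q\|\le2L$ and $|Q_{ii}|\le2$.*
3. *$\|H^S_{k\cdot}-B_{k\cdot}\|_1\le L\,\omega_k(S)$ for $k\notin S$.*

*Proof of Lemma 1.* Put $f_k=\sum_{j\in S}|H^S_{kj}|\mu_j$. On $S$ we have $f=\mu$, and off $S$ Equation (3) gives $f\le|B|f$. By (2), the vector $w=\mu-f$ vanishes on $S$ and satisfies $w\ge\mathbf 1+|B|w$ off $S$. Since $(I-|B|_{S^cS^c})^{-1}\ge I$, we get $w\ge\mathbf 1$ off $S$. Substituting this back gives $w_k\ge1+\omega_k(S)$, which proves point 1.

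By (3), the rows of $(I-B)H^S$ outside $S$ vanish. Let $Q$ consist of the remaining rows. Multiplication by $A$ gives the formula in point 2, and $\sum_j|Q_{ij}|\mu_j\le f_i+(|B|f)_i\le2\mu_i$.

Finally, (3) gives $H^S_{k\cdot}-B_{k\cdot}=\sum_{m\notin S}B_{km}(H^S_{m\cdot}-I_{m\cdot})$. For $m\notin S$ we have $\|H^S_{m\cdot}\|_1\le f_m\le L-1$, which proves point 3. ∎

Point 2 with $S=\{j\}$ gives $1=a_{jj}Q_{jj}$. Together with $|A|\le(I-|B|)^{-1}$, this yields
$$\tfrac12\le|a_{jj}|\le L. \tag{5}$$

**Lemma 2.** *Let $r(v)=v_k-\sum_{j\in S}c_jv_j$ be a residual for $k$.*

1. *$\sum_{j\in S}|c_j-H^S_{kj}|\le2L\sum_{j\in S}|r(a_j)|$.*
2. *Let $g_j>0$, $j\in S$, be such that $g:=1+\sum_{j\in S}|c_j|g_j\le L$. Put*
$$\theta=1-\frac1{2L},\qquad P=\Big\{j\in S:\ \frac{\mu_j}{g_j}>\frac{\mu_k}{\theta g}\Big\}.$$
*If $\sum_{j\in P}|r(a_j)|\le1/(8L^2)$, then $|r(a_k)|\ge1/(8L)$.*

*Proof of Lemma 2.* By Lemma 1, $H^S_{kj}-c_j=r(H^S_{\cdot j})=\sum_{i\in S}r(a_i)Q_{ij}$. Summing absolute values over $j$ proves point 1.

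For point 2, let $h$ be column $k$ of $H^{P\cup\{k\}}$. Then $h_k=1$, and $h_j=0$ for $j\in P$. For $j\in S\setminus P$, Lemma 1 gives $|h_j|\le\mu_j/\mu_k\le g_j/(\theta g)$. Hence
$$r(h)\ge1-\frac{g-1}{\theta g}\ge1-\frac{1-1/L}{\theta}\ge\frac1{2L}.$$
On the other hand, point 2 of Lemma 1 for the set $P\cup\{k\}$ gives
$$r(h)\le2|r(a_k)|+2L\sum_{j\in P}|r(a_j)|\le2|r(a_k)|+\frac1{4L}.$$
The claim follows by comparing the two bounds. ∎

*Proof of Theorem 1(a).* Let $\mu'=\mu(B')$, and let $L$ bound all entries of $\mu$ and $\mu'$. We first show that $r_k(a_k)\ne0$ for every $k$.

Suppose not, and among the indices with $r_k(a_k)=0$ choose one maximizing $\mu_k/\mu'_k$. Apply point 2 of Lemma 2 to $r_k$ with $g_j=\mu'_j$, so that $g=\mu'_k$. Every $j\in P$ has a strictly larger ratio $\mu_j/\mu'_j$, and so $r_j(a_j)\neq0$. As $r_j(v)$ and $r_k(v)$ are independent, (4) gives $r_k(a_j)=0$. The lemma now yields $r_k(a_k)\ne0$, a contradiction.

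Thus $r_j(a_j)\ne0$ for all $j$, and (4) gives $r_k(a_j)=0$ for all $j\in S_k$. Point 1 of Lemma 2 completes the proof. ∎

*Proof of Theorem 1(b).* The residuals of $B$ are $e_k+\Lambda_{k\cdot}u$. In a bow-free model, those at the two ends of an edge have no term in common, so $B$ passes.

Let $B'$ pass, and put $\omega_k=\omega_k(S_k)$. Part (a) and point 1 of Lemma 1 give $(I-|B'|)\mu\ge\mathbf 1+\omega$. Multiplying by $(I-|B'|)^{-1}\ge I$, we obtain
$$\mu(B)\ge\mu(B')+\omega.$$
So $B$ is a maximizer, and any maximizer $B'$ has $\omega=0$. In that case part (a) and point 3 of Lemma 1 give $B'_{k\cdot}=H^{S_k}_{k\cdot}=B_{k\cdot}$ for all $k$. ∎

## 3 Pseudocode of the elimination procedure

We now have $n$ independent observations of $v$. We assume that $B$ is absolutely stable and that the following hold for known constants $R,L\ge1$.

- **(A1)** All $e_j$ and $u_i$ have mean zero, and $E\exp(tv_j)\le\exp(t^2/2)$ for all real $t$ and all $j$.
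- **(A2)** For each $j\le d$, the function $E\exp(ze_j)$ has a complex zero with $|z|\le R/2$.
- **(A3)** $\mu_k\le L$ for all $k$.

Assumption (A2) quantifies non-Gaussianity. It holds as soon as each $e_j$ has a cumulant $\kappa_q$ of some order $q\ge3$ with $|\kappa_q|\ge4\,q!\,(R/2)^{2-q}$. Indeed, Jensen's inequality, (A1) and (5) give $|E\exp(ze_j)|\le\exp(2|z|^2)$. If this function has no zero in $|z|\le R/2$, its logarithm is analytic on a disc of radius $\sigma>R/2$. Carathéodory's coefficient bound then gives $|\kappa_q|/q!\le4\sigma^{2-q}$, a contradiction.

So every model of Theorem 1 with centred sub-Gaussian variables satisfies (A1)–(A3) for some $R$ and $L$, after rescaling.

We can also tolerate some bows. Call a hidden variable $e_i$, $i>d$, *weak* if $E\exp(za_{ji}e_i)\neq0$ for all $j$ and all $|z|\le2R$. Every Gaussian hidden variable is weak. So is every hidden variable with $|a_{ji}e_i|\le1/(2R)$ almost surely for all $j$, because the exponential then has positive real part.

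Fix an integer $s\ge1$ and an error probability $\eta\in(0,1)$, and put
$$\lambda=\Big(\frac{\log(d/\eta)}{n}\Big)^{1/4}.$$

**Theorem 2.** *There is a constant $C_R$, depending only on $R$, with the following property. Let $C=C_RL^{12}$, let the absolutely stable model (1) satisfy (A1)–(A3), and suppose $Cs\lambda\le1$. Then Algorithm 1 uses $(dn)^{O(s)}$ arithmetic operations, and with probability at least $1-\eta$ both statements below hold.*

*(a) Every certified residual $v_k-\sum_{j\in S}c_jv_j$ satisfies $\sum_{j\in S}|c_j-H^S_{kj}|\le Cs\lambda$.*

*(b) If each row of $B$ has at most $s$ non-zero entries and only weak hidden variables form bows, then*
$$\|\hat B-B\|\le Cs\lambda,\qquad \max_S\|H^S(\hat B)-H^S(B)\|\le Cs\lambda .$$

Part (b) gives simultaneous confidence intervals for the effects of all interventions. If every non-zero coefficient exceeds $2Cs\lambda$ in absolute value, thresholding $\hat B$ also recovers the directed graph. No constant depends on the number of hidden variables.

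The algorithm uses a dependence statistic $\hat T_j$ and a constant $C_0=C_0(R)$, both constructed in Section 4.

---

**Algorithm 1** (Elimination of residuals)

1. For each $k$, list all residuals $r$ for $k$ with at most $s$ regressors, coefficients $c_j\in(\lambda/s)\mathbb Z$, and $\|r\|_1\le L$.
2. Let $j$ be a regressor of $r$. Call a listed residual $r'$ for $j$ a *$j$-witness* of $r$ if $\hat T_j(r',r',r,r)\le5C_0L^4\lambda^2$.
3. Put $g_0(r)=1$ and $\tau=\lceil4L\log L\rceil+1$. For $t=1,\dots,\tau+1$ compute
$$g_t(r)=1+\sum_{j\in S}|c_j|\min\{g_{t-1}(r'):r'\text{ is a $j$-witness of }r\},$$
with $\min\emptyset=\infty$, and replace any value above $L$ by $\infty$. Call $r$ *certified* if $g_{\tau+1}(r)<\infty$.
4. Start from $\nu=\mathbf 1$. Repeat $\lceil L\log(1/\lambda)\rceil$ times, simultaneously for all $k$:
$$\nu_k\leftarrow1+\max\Big\{\sum_j|c_j|\nu_j:\ r\text{ is a certified residual for }k\Big\}.$$
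5. Let row $k$ of $\hat B$ hold the coefficients of a certified residual for $k$ that maximizes $\sum_j|c_j|\nu_j$.

---

The residual $v_k$ with no regressors is always certified, so the maxima exist. Steps 3 and 4 are value iterations, which avoid a search over whole graphs. Our $C_R$ is very large, and we make no claim about performance in small samples.

## 4 Detailed proof of Theorem 2

Section 4.1 derives a quantitative substitute for (4), Section 4.2 estimates it, and Section 4.3 analyzes the algorithm.

### 4.1 A dependence measure in which hidden variables cannot cancel

The fourth cumulant of $(r',r',r,r)$ is a sum over disturbances and hidden variables whose terms can have opposite signs. We replace it by a sum with non-negative integer weights. Exponentially tilted cumulants were used for source separation by Yeredor (2000), and zeros of source transforms by Xiao et al. (2026). Here we integrate a tilted cumulant around the zeros.

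Discard hidden variables with $a_i=0$. By (A1) and Jensen's inequality, all remaining $e_i$ have entire moment generating functions. Fix an observed index $j$ and write
$$F(z)=E\exp(zv_j)=\prod_iM_i(z),\qquad M_i(z)=E\exp(za_{ji}e_i).$$
For linear forms $\ell_1,\dots,\ell_4$ and $J\subseteq\{1,2,3,4\}$, put $F_J(z)=E[\exp(zv_j)\prod_{l\in J}\ell_l(v)]$. Define
$$K(z)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{J\in\pi}\frac{F_J(z)}{F(z)},$$
where $\pi$ ranges over the partitions of $\{1,2,3,4\}$. If $F$ has no zero on the circle $|z|=\sigma$, let
$$T_j(\ell_1,\dots,\ell_4)=-\tfrac16\times\big(\text{mean of }z^4K(z)\text{ over }|z|=\sigma\big). \tag{6}$$

**Lemma 3.** *Let $N_i$ be the number of zeros of $M_i$ in $|z|<\sigma$, counted with multiplicity. Then*
$$T_j(\ell_1,\dots,\ell_4)=\sum_{i:\,N_i>0}N_i\,a_{ji}^{-4}\prod_{l=1}^4\ell_l(a_i).$$

*Proof of Lemma 3.* For real $z$, $K(z)$ is the joint cumulant of the $\ell_l(v)$ under the law tilted by $\exp(zv_j)/F(z)$. The $e_i$ remain independent under this law. Multilinearity of cumulants gives
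$$K(z)=\text{const}+\sum_{i:\,a_{ji}\ne0}a_{ji}^{-4}\Big(\prod_l\ell_l(a_i)\Big)\Big(\frac{M_i'}{M_i}\Big)'''(z),$$
where the constant comes from the indices with $a_{ji}=0$. Both sides are meromorphic, so the identity holds for complex $z$.

The mean in (6) is the sum of the residues of $z^3K(z)$ inside the circle. At a zero $z_0$ of $M_i$ of multiplicity $m$, the principal part of $(M_i'/M_i)'''$ is $-6m(z-z_0)^{-4}$. After multiplication by $z^3$ the residue is $-6m$. Summing over the zeros proves the lemma. ∎

### 4.2 Estimating the measure

**Lemma 4.** *There are a constant $C_0=C_0(R)\ge1$ and a procedure, polynomial in $d$ and $n$, with the following property. Assume (A1) and $C_0\lambda^2\le1$. With probability at least $1-\eta$, the procedure returns for every $j$ a radius $\sigma_j\in(R,2R)$ at which (6) is defined, and a real four-linear form $\hat T_j$, such that for all linear forms*
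$$|T_j(\ell_1,\dots,\ell_4)|\le C_0\prod_l\|\ell_l\|_1,\qquad |(\hat T_j-T_j)(\ell_1,\dots,\ell_4)|\le C_0\lambda^2\prod_l\|\ell_l\|_1.$$

*Proof of Lemma 4.* All $O(\cdot)$ constants depend only on $R$. By enlarging $C_0$ we may assume that $\lambda$ is small. By multilinearity it suffices to treat forms $\ell_l$ that are coordinates.

*A circle on which $F$ is not small.* We have $F(0)=1$ and $|F(z)|\le\exp(|z|^2/2)$. Jensen's formula at radius $4R\exp(1/2)$ shows that $F$ has fewer than $N=\lceil48R^2\rceil$ zeros in $|z|\le4R$. Consider the candidate radii $R+(l-\frac12)R/N$, $l=1,\dots,N$. One of them, $\sigma^*$, differs by at least $R/(2N)$ from the modulus of every zero.

Divide $F$ by the Blaschke factors $4R(z-z_0)/(16R^2-\bar z_0z)$ of its zeros $z_0$ in $|z|<4R$. Each factor has modulus at least $1/(12N)$ on $|z|=\sigma^*$. The quotient $G$ has no zeros in $|z|<4R$, and there $|G|\le\exp(8R^2)$ and $|G(0)|\ge1$. Harnack's inequality for $8R^2-\log|G|$ gives $|G|\ge\exp(-16R^2)$ on $|z|\le2R$. Therefore
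$$\min_{|z|=\sigma^*}|F(z)|\ge c_0:=\exp(-16R^2)(12N)^{-N}.$$

*Concentration.* We use the standard median-of-means device. Let $b$ be the least odd integer with $b\ge40\log(d/\eta)$. Form $b$ disjoint blocks of $\lfloor n/b\rfloor$ observations, and let $\hat F_J$ be the sample version of $F_J$ in one block. Note that $F_\emptyset=F$.

For $|z|=3R$ the summands have second moment $O(1)$, by (A1) and Hölder's inequality. Thus $E|\hat F_J(z)-F_J(z)|=O(\lambda^2)$, and Cauchy's formula gives
$$E\sup_{|z|\le2R}|\hat F_J(z)-F_J(z)|=O(\lambda^2).$$
By Markov's inequality, with probability at least $3/4$ all sixteen suprema are $O(\lambda^2)$. We then call the block good. By Hoeffding's inequality, a majority of the blocks is good except with probability $\exp(-b/8)\le\eta/d^5$. With probability at least $1-\eta$ this holds for all $d^5$ choices of $j$ and of the four coordinates. We work on this event.

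*The estimate.* Place $n$ equally spaced nodes on each candidate circle. Choose $\sigma_j$ to maximize the median over blocks of the minimum of $|\hat F|$ over the nodes. The function $F$ is $O(1)$-Lipschitz on $|z|\le2R$, and $1/n=O(\lambda^2)$. So each median is within $O(\lambda^2)$ of the minimum of $|F|$ on its circle. Hence $|F|\ge c_0/2$ on the chosen circle.

On that circle $z^4K(z)$ is bounded and Lipschitz with constants $O(1)$. This gives the first bound. In each block, evaluate (6) using the $\hat F_J$ and the average over the nodes, and take the real part (or zero if it is undefined). In a good block $|\hat F|\ge c_0/4$ on the circle, so the result is within $O(\lambda^2)$ of $T_j$. Let $\hat T_j$ be the median over blocks, extended multilinearly. ∎

### 4.3 Analysis of the algorithm

Put
$$C_1=\sqrt{6C_0}\,L^4,\qquad \varepsilon=16L^2C_1s\lambda,\qquad C_R=224\sqrt{6C_0}.$$
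Then $Cs\lambda=14L^6\varepsilon\le1$. In particular $\lambda\le\varepsilon$ and $C_0\lambda^2\le1$. We work on the event of Lemma 4.

Since $Ls\le1/\lambda$, step 1 lists at most $d(3d/\lambda^2)^s$ residuals. The other steps are polynomial in this number, $d$ and $n$. This gives the stated running time.

*Proof of Theorem 2(a).* By (A2) and (5), $M_j$ has a zero in $|z|\le R$, so $N_j\ge1$. All terms of $T_j(r',r',r,r)$ in Lemma 3 are non-negative. Using (5) again,
$$T_j(r',r',r,r)\ge L^{-4}\,r'(a_j)^2r(a_j)^2.$$
If $r'$ is a $j$-witness of $r$, the left side is at most $6C_0L^4\lambda^2$ by Lemma 4. Hence
$$|r'(a_j)\,r(a_j)|\le C_1\lambda. \tag{7}$$

We claim that for every $t\le\tau$ and every listed residual $r$ for $k$,
$$g_t(r)<\infty\ \text{ and }\ \frac{\mu_k}{g_t(r)}>L\theta^t\quad\Longrightarrow\quad|r(a_k)|\ge\frac1{8L}. \tag{8}$$
For $t=0$ the premise is impossible, because $\mu_k\le L$.

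Let $t\ge1$ and assume the premise. For each regressor $j$, take a minimizing witness $r'_j$ in step 3 and put $g_j=g_{t-1}(r'_j)$. These numbers are finite, and in point 2 of Lemma 2 they give $g=g_t(r)\le L$. Each $j\in P$ satisfies $\mu_j/g_j>L\theta^{t-1}$. By induction $|r'_j(a_j)|\ge1/(8L)$, so (7) gives $|r(a_j)|\le8LC_1\lambda$. Therefore
$$\sum_{j\in P}|r(a_j)|\le8LC_1s\lambda=\frac{\varepsilon}{2L}\le\frac1{8L^2},$$
and Lemma 2 proves (8).

The choice of $\tau$ gives $L\theta^\tau<1/L$, whereas $\mu_k/g_\tau(r)\ge1/L$ whenever $g_\tau(r)$ is finite. So the conclusion of (8) holds for every residual with finite $g_\tau$. A certified $r$ has such a residual as a witness for each of its regressors. By (7), $|r(a_j)|\le8LC_1\lambda$ for all $j\in S$. Point 1 of Lemma 2 now gives
$$\sum_{j\in S}|c_j-H^S_{kj}|\le\varepsilon\le Cs\lambda. \tag{9}$$
∎

*Proof of Theorem 2(b).* Round the entries of $B$ towards zero to multiples of $\lambda/s$, obtaining $\tilde B$. Then $|\tilde B|\le|B|$ and $\|\tilde B-B\|\le\lambda$. Let $r_k$ and $\tilde r_k$ be the residuals of $B$ and $\tilde B$. Their $\ell_1$ norms are at most $\mu_k\le L$, so each $\tilde r_k$ is listed.

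*The rounded equations are certified.* Let $j\to k$ be an edge. Since $(I-B)[A,\ A\Lambda]=[I,\ \Lambda]$, the product $r_j(a_i)r_k(a_i)$ vanishes unless $i$ is a hidden variable forming a bow. Such a variable is weak, so $N_i=0$. Whenever $N_i>0$ we therefore have, at the point $a_i$,
$$\tilde r_j\tilde r_k=(\tilde r_j-r_j)\tilde r_k+r_j(\tilde r_k-r_k).$$
By Lemma 3, $T_j(\ell,\ell,\ell',\ell')^{1/2}$ is a weighted Euclidean norm of the products $\ell(a_i)\ell'(a_i)$. The triangle inequality and Lemma 4 give
$$T_j(\tilde r_j,\tilde r_j,\tilde r_k,\tilde r_k)\le4C_0L^2\lambda^2.$$
The estimate is thus at most $5C_0L^4\lambda^2$, so $\tilde r_j$ is a $j$-witness of $\tilde r_k$ whenever $\tilde B_{kj}\ne0$. By induction and (2), $g_t(\tilde r_k)\le\mu_k\le L$ for all $t$. Hence every $\tilde r_k$ is certified.

*Step 4 approximates the gains.* Put $\beta=L\varepsilon\le1/2$. By (9) and Lemma 1, every certified residual for $k$ satisfies
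$$\sum_j|c_j|\mu_j\le\mu_k-1-\omega_k(S)+\beta. \tag{10}$$
The rounded matrix satisfies
$$\mu-(1+\beta)\mathbf 1\le|\tilde B|\mu\le(1-1/L)\mu. \tag{11}$$
By (10), each round of step 4 preserves the inequality $\nu\le\mu/(1-\beta)$, which holds initially.

After $t$ rounds we also have $\nu\ge\sum_{i=0}^t|\tilde B|^i\mathbf 1$. Iterating (11) then gives
$$\mu\le(1+\beta)\nu+(1-1/L)^{t+1}\mu.$$
After the last round, $(1-1/L)^{t+1}\le\lambda\le\beta$. So the final vector satisfies $(1-2\beta)\mu\le\nu\le(1+2\beta)\mu$, and $\max_j|\nu_j-\mu_j|\le2\beta L$.

*Step 5 selects nearly the true equations.* Let the residual chosen for $k$ have coefficients $\hat c$ and regressor set $\hat S$. Replacing $\nu$ by $\mu$ changes the objective of any listed residual by at most $2\beta L^2$. Comparing with $\tilde r_k$ and using (11),
$$\sum_j|\hat c_j|\mu_j\ge\mu_k-1-\beta-4\beta L^2.$$
With (10), this gives $\omega_k(\hat S)\le6L^3\varepsilon$. By (9) and point 3 of Lemma 1,
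$$\|\hat B-B\|\le\varepsilon+6L^4\varepsilon\le7L^4\varepsilon\le Cs\lambda.$$

Finally, fix $S$ and put $X=(I-D_SB)^{-1}$. Then $\|X\|\le L$ and $L\|\hat B-B\|\le1/2$. So $\hat X=(I-D_S\hat B)^{-1}$ exists, with $\|\hat X\|\le2L$. From $\hat X-X=\hat XD_S(\hat B-B)X$ we obtain $\|\hat X-X\|\le14L^6\varepsilon=Cs\lambda$. ∎

## 5 Examples showing that the rate cannot be improved

The fourth root arises because a weak causal effect and weak confounding can agree to first order. The same mechanism gives the rate $n^{-1/4}$ in mixture models (Chen, 1995).

**Theorem 3.** *Let $R\ge10$, $L\ge2$ and $s\ge1$. There is an absolute constant $c>0$ with the following property. For every estimator $\hat B$, some acyclic bow-free model satisfying (A1)–(A3), with at most $s$ non-zero entries in each row of $B$, has $\Pr(\|\hat B-B\|\ge\Delta)\ge1/3$. Here one may take*

*(a) $\Delta=c(\log d/n)^{1/4}$, if $n\ge\log d$;*

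*(b) $\Delta=cs(\log m/n)^{1/4}$, if $m:=\min(d-1,\lfloor n^{1/3}\rfloor)\ge16s^2$.*

Thus the rate in Theorem 2(b) is optimal for bounded $s$. It is also optimal in $s$ when $m\ge16s^2$ and $d$ is at most polynomial in $n$.

### 5.1 Model equations and divergences

Let $e_j,u_j$, $j=1,\dots,p$, be independent random signs. Let $e_y$ be the sum of a further random sign and an independent standard Gaussian. For $S\subseteq\{1,\dots,p\}$ and $0<\delta\le1/2$, let $P_S$ be the law of
$$x_j=e_j+u_j,\qquad y=\delta\sum_{j\in S}x_j+2\delta\sum_{j\notin S}u_j+e_y.$$
This model is acyclic and bow-free.

Suppose $p\delta^2\le1$ and $\delta|S|\le1$, and divide all variables by 3, which leaves $B$ unchanged. Then (A1) holds. Assumption (A2) holds because $\cosh(z/3)$ has a zero of modulus $3\pi/2<5$, and (A3) holds with $L=2$. We compute with the unscaled variables, and fill any unused coordinates with independent signs.

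We have
$$y-\delta\sum_jx_j=\delta\sum_{j\notin S}(u_j-e_j)+e_y.$$
Given $x$, this is $e_y$ plus $k_S$ independent symmetric steps $\pm2\delta$, where $k_S=\#\{j\notin S:x_j=0\}$.

Adding one such step to a standard Gaussian gives the likelihood ratio $\exp(-2\delta^2)\cosh(2\delta t)$. This ratio is at least $1/2$ and has variance $\cosh(4\delta^2)-1\le16\delta^4$. The $\chi^2$ divergence is therefore at most $32\delta^4$ in either direction. Adding the same independent variable to both sides cannot increase it.

If $S'$ arises from $S$ by adding, deleting or exchanging one element, then $|k_S-k_{S'}|$ equals one with probability $1/2$ and is zero otherwise. The law of $x$ does not depend on $S$. Hence
$$\mathrm{KL}(P_{S'}\|P_S)\le\chi^2(P_{S'}\|P_S)\le16\delta^4. \tag{12}$$

### 5.2 The lower bounds

*Proof of Theorem 3(a).* Take $q=\lfloor d/2\rfloor$ independent copies of the model with $p=1$, and define $\delta$ by $16n\delta^4=\log(1+q/4)$. Then $\delta\le1/2$. Under the null hypothesis every copy has $S=\emptyset$, so $B=0$. Under the alternative, one uniformly chosen copy has $S=\{1\}$, so $\|B\|=\delta$.

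The likelihood ratios of the $q$ alternatives are independent under the null hypothesis. By (12), their mixture has $\chi^2$ divergence at most $(\exp(16n\delta^4)-1)/q=1/4$ from the null law of the sample. The total variation distance is thus at most $1/4$. The test that rejects when $\|\hat B\|\ge\delta/2$ must therefore err with probability at least $3/8$ in one of the models. Whenever it errs, $\|\hat B-B\|\ge\delta/2$. Finally, $\log(1+q/4)$ is at least a constant multiple of $\log d$. ∎

*Proof of Theorem 3(b).* Put $q=\lfloor m/s\rfloor\ge\max(16,\sqrt m)$, $p=sq$ and $64n\delta^4=\log q$. Since $n\ge m^3$, we have $m\delta^2\le1/8$, so the conditions of Section 5.1 hold for $|S|=s$.

Divide the indices into $s$ groups of size $q$. Form $S$ by choosing one index from each group, uniformly and independently. Guess each chosen index by the largest entry of row $y$ of $\hat B$ within its group.

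Conditionally on the choices in the other groups, Fano's inequality and (12) show that a guess is wrong with probability at least
$$1-\frac{16n\delta^4+\log2}{\log q}\ge\frac12.$$
So at least $s/4$ guesses are wrong with probability at least $1/3$. Each wrong guess contributes at least $\delta$ to the $\ell_1$ error of that row. Hence some fixed $S$ has $\|\hat B-B\|\ge s\delta/4$ with probability at least $1/3$. ∎

## 6 Examples of models for which identification fails

We close by showing that neither structural assumption of Theorem 1(b) can be dropped. All disturbances and hidden variables below are non-Gaussian.

*A bow* (Hoyer et al., 2008). Let $x=e_1+u$ and $y=\alpha x+\gamma u+e_2$ with $\gamma\neq0$. Then also $y=(\alpha+\gamma)x-\gamma e_1+e_2$. Exchanging the roles of $e_1$ and $u$ changes the effect from $\alpha$ to $\alpha+\gamma$ and preserves the distribution.

*The boundary $\rho(|B|)=1$.* The systems
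$$v_1=v_2+e_1,\quad v_2=-v_1+e_2\qquad\text{and}\qquad v_1=-v_2+e_2,\quad v_2=v_1-e_1$$
have the same unique solution and no hidden variables. Both have $\rho(|B|)=1$, and their effects have opposite signs. The threshold in Theorem 1 is therefore exact.

*Ordinary stability.* Consider
$$v_1=-v_2-v_3+e_1,\qquad v_2=v_1+e_2,\qquad v_3=-\tfrac12(v_1+v_2)+e_3.$$
Reassigning equations as in Lacerda et al. (2008), we can rewrite the first two as $v_2=-v_1-v_3+e_1$ and $v_1=v_2-e_2$. This gives a second model with the same distribution, in which the direct effect of $v_1$ on $v_2$ is $-1$ instead of $1$.

Both coefficient matrices have characteristic polynomial $z^3+z/2-1/2$. A root with $|z|\ge1$ would satisfy $|z|^3=|1-z|/2\le|z|$. This forces $z=-1$, which is not a root. So both models have $\rho(B)<1$, and ordinary stability cannot replace absolute stability, even without hidden variables.
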